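\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\setS}{\mathcal{S}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\seeapp}[1]{\noindent\textbf{Proof.} See Appendix #1.\hfill$\Box$\vskip5pt}

\begin{document}

\title{Exact Gain Conditions for Finite-Horizon Safety of Networks with High-Relative-Degree Barrier Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies what the input-to-state safety (ISSf) barrier functions of subsystems imply about a finite network when no small-gain condition is imposed. The couplings are of minimum type, and each is assigned a gain that depends on a time horizon. Suppose that the decay rates in the barrier chains are linearly bounded, except for the last rate of each chain of length at least two, which is arbitrary. We give conditions on the gains that are necessary and sufficient for all continuous systems obeying the barrier inequalities to be i) safe; ii) free of finite escape into the unsafe region; and iii) ISSf on every finite horizon. For one feedback loop with arbitrary class $K_\infty$ couplings, the conditions are the divergence of two explicit series. For an arbitrary graph with tame (o-minimal) data, they are Osgood-type integral tests on the simple cycles. A counterexample shows that testing cycles is not enough for general data. The linear bound is removed for tame data whose couplings are H\"older at zero and grow polynomially. In particular, semialgebraic barrier inequalities guarantee finite-horizon ISSf if and only if the cyclic small-gain condition holds after some common linear term is added to the decay rates.
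\end{abstract}

\section{Introduction}

Barrier functions prove that a system respects a state constraint without computing its trajectories \cite{prajna,ames}. When the constraint has relative degree $r>1$, the single barrier inequality is replaced by a chain of $r$ first-order relations, each with its own decay rate \cite{nguyen,xiao,tan}. Input-to-state safety (ISSf) \cite{kolathaya} measures how far an input can push the state beyond the constraint. In a network, it is natural to certify each subsystem separately and to treat the violations of its neighbors as inputs. The resulting reasoning is circular, since each subsystem is safe only as long as the others are.

The standard way to close the circle is a small-gain condition, taken over from stability theory \cite{jiang,drw}. This was done for relative degree one in \cite{lyu1,jagtap}. Lyu, Xu and Hong \cite{lyu2} treated two subsystems of arbitrary relative degree. Under a small-gain condition they exclude finite escape into the unsafe region and obtain ISSf. Wang, Liu and Jiang \cite{wang} recently covered large-scale networks, with a cyclic small-gain condition on the negative half-line only. These conditions are sufficient, and they give no information when a loop gain exceeds the identity. Yet a loop that amplifies violations need not be able to create one, or to make one infinite in finite time. Whether it can depends on how long each amplification takes, and a static gain does not record this.

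For a single equation the exact answer is classical. It is Osgood's integral test \cite{osgood}, which Konda, Ames and Coogan \cite{konda} used to characterize the valid scalar barrier inequalities. For $y^{(r)}=b(y)$ and related Volterra equations, the integral becomes $\int (s/b(s))^{1/r}\,ds/s$ \cite{gripenberg,bushell,mo}. Necessary and sufficient conditions for a system of Volterra equations from combustion theory are given in \cite{myd}, and blow-up conditions for systems of higher-order differential inequalities in \cite{konkov}. To our knowledge, no exact test was available for coupled chains with nonlinear decay rates or for general interconnection graphs.

The objective of this paper is to find such tests for the barrier inequalities of \cite{lyu2} and their network version. We consider two problems:
\begin{itemize}
\item which inequalities guarantee safety, absence of finite escape, and ISSf on finite horizons;
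\item whether this can be decided one cycle at a time.
\end{itemize}

Our contributions are as follows. The first three are stated under a linear bound on the decay rates (Assumption~\ref{as:lin}), from which the last rate of a chain is exempt if $r\geq2$. The statements about safety do not need this bound when all relative degrees are at least two.
\begin{itemize}
\item We introduce finite-horizon gains and characterize each of the three properties by them, for any finite graph and any class $K_\infty$ couplings (Theorem~\ref{thm:net}). The main tool reduces a chain of any length to one first-order inequality with a universal constant.
\item For a single loop, which includes the setting of \cite{lyu2}, the conditions become two explicit series (Theorem~\ref{thm:ring}). No further regularity of the couplings is required.
\item For tame data, such as functions built from powers, exponentials and logarithms, a network passes if and only if each simple cycle passes an integral test (Theorem~\ref{thm:cyc}). Without tameness, the reduction to cycles is false.
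\item For tame data with couplings that are H\"older at zero and polynomially bounded, we give an exact test with no bound on the decay rates (Theorem~\ref{thm:shift}). For semialgebraic data it is a shifted small-gain condition (Corollary~\ref{cor:sa}).
\end{itemize}
Necessity always refers to the class of all systems that obey the given inequalities. Bounds that are uniform in time are not characterized here.

Section~\ref{sec:cert} defines the certificates and their gains. Section~\ref{sec:main} states the results, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes. The proofs are in the appendices.

\textbf{Notations.} A class $K_\infty$ function is an increasing homeomorphism of $\R_{\geq0}$. An extended class $K_\infty$ function is an increasing homeomorphism of $\R$ that fixes zero. $\Id$ is the identity and $\|u\|$ is the essential supremum norm. Vector inequalities are componentwise. A maximum or minimum over an empty set of neighbors is zero. A walk in a directed graph may repeat nodes, whereas a simple path or simple cycle may not.

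\section{Barrier Certificates and Finite-Horizon Gains}\label{sec:cert}

\subsection{Certified Networks}

Consider the network
\begin{equation}\label{eq:sys}
\dot x_i=f_i(x,u_i),\quad i=1,\dots,N,
\end{equation}
where $x=(x_1,\dots,x_N)$, $f_i$ is continuous, and $u_i$ is measurable and essentially bounded. Solutions need not be unique or complete. Every statement about a solution refers to its interval of existence.

A \emph{certificate} consists of the following data:
\begin{itemize}
\item neighbor sets $\Nb_i\subseteq\{1,\dots,N\}$, which define a graph with an edge $j\to i$ for each $j\in\Nb_i$;
\item relative degrees $r_i\geq1$;
\item decay rates $\alpha_{i,k}:\R\to\R$, $1\leq k\leq r_i$, which are continuous, nondecreasing, zero at zero, and locally Lipschitz for $k<r_i$;
\item couplings $\phi_{ij}$, $j\in\Nb_i$, of extended class $K_\infty$, and input gains $\gamma_i$ of class $K_\infty$.
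\end{itemize}

\begin{definition}
Network \eqref{eq:sys} is \emph{certified} if there are $C^1$ functions $h_i=\eta_{i,0},\eta_{i,1},\dots,\eta_{i,r_i-1}$ of $x_i$ and a function $\eta_{i,r_i}$ of $(x,u_i)$ such that, for all $x$ and $u_i$,
\begin{align}
\eta_{i,k}&=\dot\eta_{i,k-1}+\alpha_{i,k}(\eta_{i,k-1}),\quad 1\leq k\leq r_i,\label{eq:chain}\\
\eta_{i,r_i}&\geq\min_{j\in\Nb_i}\phi_{ij}(h_j)-\gamma_i(|u_i|),\label{eq:bf}
\end{align}
where the dot is the derivative along \eqref{eq:sys}.
\end{definition}

The barrier condition of \cite{lyu2} is the case of two mutually coupled subsystems with $r_1=r_2\geq2$. Let $\setS$ be the set on which $\eta_{i,k}\geq0$ for all $i$ and all $k<r_i$. The initial violation and the input are measured together by
\begin{equation}
c=\max_{i,\;k<r_i}\max\{-\eta_{i,k}(x_i(0)),\ \gamma_i(\|u_i\|)\}.
\end{equation}
Thus $c=0$ means that $x(0)\in\setS$ and $u=0$.

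\begin{definition}\label{def:prop}
A certificate has one of the following properties if the stated condition holds along every solution of every certified network.
\begin{itemize}
\item It \emph{guarantees safety} if $c=0$ implies $h_i(x_i(t))\geq0$ for all $i$ and $t$.
\item It \emph{excludes escape} if each $h_i(x_i(t))$ is bounded below on bounded time intervals.
\item It \emph{guarantees finite-horizon ISSf} if for each $T>0$ there is $\chi_T\in K_\infty$, depending only on $T$ and the certificate, such that $h_i(x_i(t))\geq-\chi_T(c)$ for all $i$ and $t\leq T$.
\end{itemize}
\end{definition}

The third property implies the first two. The first is equivalent to forward invariance of $\setS$ for $u=0$, because $h_j\geq0$ for all $j$ gives $\eta_{i,r_i}\geq0$, and nonnegativity then passes down the chain \eqref{eq:chain}.

\subsection{Finite-Horizon Gains}

To measure violations by positive numbers, we put
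\[
a_{i,k}(s)=-\alpha_{i,k}(-s),\qquad b_{ij}(s)=-\phi_{ij}(-s).
\]
We also set $a_i=a_{i,r_i}$ if $r_i\geq2$, and $a_i=0$ if $r_i=1$.

\begin{assumption}\label{as:lin}
There is $L>0$ such that $a_{i,k}(s)\leq Ls$ for all $s\geq0$, all $i$, and $1\leq k\leq\max\{1,r_i-1\}$.
\end{assumption}

\begin{definition}
Let $j\in\Nb_i$ and $\tau>0$. The \emph{gain over the horizon $\tau$} is the class $K_\infty$ function $\Gamma_{ij}^\tau$ that maps $p\geq0$ to the unique solution $s\geq0$ of
\begin{equation}\label{eq:gain}
\frac{s}{\tau^{r_i}}+a_i\Big(\frac{s}{\tau^{r_i-1}}\Big)=b_{ij}(p).
\end{equation}
For $s,p>0$, the unique $\tau>0$ that solves \eqref{eq:gain} is denoted by $\tau_{ij}(s,p)$.
\end{definition}

Roughly, $\tau_{ij}(s,p)$ is the time in which a violation $p$ of subsystem $j$ can cause a violation $s$ of subsystem $i$. It is continuous, increasing in $s$ and decreasing in $p$. For $\kappa\geq1$, replacing $(s,\tau)$ by $(\kappa s,\kappa\tau)$ does not increase the left side of \eqref{eq:gain}. Hence
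\begin{equation}\label{eq:scale}
\Gamma_{ij}^{\kappa\tau}\geq\kappa\,\Gamma_{ij}^{\tau},\qquad
\tau_{ij}(\kappa s,p)\leq\kappa\,\tau_{ij}(s,p).
\end{equation}
In particular,
\begin{equation}
G_{ij}(s,p)=s/\tau_{ij}(s,p)
\end{equation}
is nondecreasing in both arguments.

\begin{remark}[Role of the Relative Degree]
By \eqref{eq:scale}, a constant factor in amplitude costs at most the same factor in time. For an arbitrary last rate $a_i$, this holds because $r_i\geq2$: at least one further integration separates that rate from $h_i$. High relative degree is therefore what allows the last rate to be unrestricted.
\end{remark}

\section{Exact Gain Conditions for Safety Verification}\label{sec:main}

\subsection{Comparison Technique}

The following lemma replaces every chain by one first-order inequality. It does not use Assumption~\ref{as:lin}.

\begin{lemma}\label{lem:red}
Consider a solution of a certified network on $[0,T]$, and let $\eps>0$ satisfy $\eps\geq c\e^T$. There are nondecreasing $C^1$ functions $y_i$ on $[0,T]$ such that $y_i(0)=\eps$, $-h_i(x_i(t))\leq y_i(t)$, and
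\begin{equation}\label{eq:red}
\dot y_i\leq6\max_{j\in\Nb_i}G_{ij}(y_i,y_j).
\end{equation}
\end{lemma}
\seeapp{I}

\subsection{Arbitrary Networks}

For $s>0$ and $T\geq0$, define
\begin{equation}\label{eq:R}
R(s,T)=\sup\ \Gamma^{\tau_\ell}_{i_\ell i_{\ell-1}}\circ\cdots\circ\Gamma^{\tau_1}_{i_1i_0}(s).
\end{equation}
The supremum is over all walks $i_0\to\cdots\to i_\ell$ and all positive horizons with $\tau_1+\cdots+\tau_\ell\leq T$. The empty walk contributes $s$. We consider one condition at zero and one at infinity:
\begin{align}
&\lim_{s\to0}R(s,T)=0\quad\text{for all }T>0,\tag{Z}\label{eq:Z}\\
&R(s,T)<\infty\quad\text{for all }s,T>0.\tag{I}\label{eq:I}
\end{align}

\begin{theorem}\label{thm:net}
Every solution of a certified network satisfies
\begin{equation}\label{eq:est}
h_i(x_i(t))\geq-R(2\eps,24Nt)
\end{equation}
for each positive $\eps\geq c\e^t$. Under Assumption~\ref{as:lin}, the certificate
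\begin{itemize}
\item[(i)] guarantees safety if and only if \eqref{eq:Z} holds;
\item[(ii)] excludes escape if and only if \eqref{eq:I} holds;
\item[(iii)] guarantees finite-horizon ISSf if and only if both hold. This is the case if and only if there are continuous, nondecreasing, unbounded functions $\rho_i:\R_{\geq0}\to\R_{\geq0}$, vanishing exactly at zero, such that
\begin{equation}\label{eq:rho}
\rho_i\circ\Gamma^\tau_{ij}\leq\e^{\tau}\rho_j,\quad\forall\tau>0,\ j\in\Nb_i.
\end{equation}
\end{itemize}
If all $r_i\geq2$, then (i) holds without Assumption~\ref{as:lin}.
\end{theorem}
\seeapp{II}

\begin{remark}[Regularity of the Counterexamples]
Under Assumption~\ref{as:lin}, the proof shows the following. If \eqref{eq:I} fails, a locally Lipschitz certified network that starts in $\setS$ escapes under a constant input. If \eqref{eq:Z} fails, locally Lipschitz certified networks that start in $\setS$ reach a fixed violation within a fixed time under arbitrarily small inputs. So (ii) and (iii) remain true if only locally Lipschitz networks are admitted. Necessity in (i) uses a vector field that is merely continuous. For Lipschitz dynamics, circular reasoning about nominal invariance can be justified without gain conditions; see \cite{saoud}.
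\end{remark}

\subsection{A Single Feedback Loop}

Let $C$ be a simple cycle. Label its nodes $1,\dots,n$ so that its edges are $i-1\to i$, with indices modulo $n$. The \emph{critical curve} of $C$ is the set of $p\in(0,\infty)^n$ for which the $n$ numbers $\tau_{i,i-1}(p_i,p_{i-1})$ are equal. Their common value $\theta(p)$ is the \emph{critical horizon}.

\begin{lemma}\label{lem:curve}
For each node $i$ of $C$ and each $s>0$, exactly one point of the critical curve has $p_i=s$. Its critical horizon, denoted by $\theta_{C,i}(s)$, is the unique solution $\theta$ of
\begin{equation}\label{eq:crit}
\Gamma^\theta_{i,i-1}\circ\cdots\circ\Gamma^\theta_{i+1,i}(s)=s.
\end{equation}
Along the curve, each coordinate is a class $K_\infty$ function of any other.
\end{lemma}
\seeapp{III}

Fix any point $p^0$ of the curve. By Lemma~\ref{lem:curve}, there are unique points $p^m$, $m\in\mathbb Z$, on the curve such that
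\begin{equation}\label{eq:ladder}
\min_i\ p_i^{m+1}/p_i^m=2.
\end{equation}
Write $\theta_m=\theta(p^m)$.

\begin{theorem}\label{thm:ring}
Suppose that the graph is one simple cycle and that Assumption~\ref{as:lin} holds. Then the certificate
\begin{itemize}
\item[(i)] guarantees safety if and only if $\sum_{m\leq0}\theta_m=\infty$;
\item[(ii)] excludes escape if and only if $\sum_{m\geq0}\theta_m=\infty$.
\end{itemize}
Moreover, $h_i(x_i(t))\geq-p_i^m$ on $[0,T]$ whenever, for some $l<m$,
\begin{equation}\label{eq:time}
c\e^T\leq\min_ip_i^l,\qquad 12T\leq\theta_{l+1}+\cdots+\theta_m.
\end{equation}
If all $r_i\geq2$, then (i) holds without Assumption~\ref{as:lin}.
\end{theorem}
\seeapp{III}

\begin{remark}[Classical Cases]
For $n=1$ and zero decay rates, $\theta(s)=(s/b(s))^{1/r}$. The series is then the dyadic form of the integral in \cite{osgood,gripenberg,mo}. For $\ddot y_1=b_{12}(y_2)$, $\ddot y_2=b_{21}(y_1)$, the critical curve is $p_1b_{21}(p_1)=p_2b_{12}(p_2)$, and $\theta=(p_1/b_{12}(p_2))^{1/2}$. Theorem~\ref{thm:ring} gives an exact blow-up test for this pair with arbitrary class $K_\infty$ nonlinearities.
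\end{remark}

\subsection{Cycle-by-Cycle Tests}

We call functions \emph{tame} if they are definable in one fixed o-minimal expansion of the real field \cite{vdd}. By Wilkie's theorem \cite{wilkie}, one may take all functions given piecewise by finitely many formulas in arithmetic operations, real powers, $\exp$ and $\ln$. We use two standard facts \cite{vdd}. First, tameness is preserved by composition, inversion, differentiation, finite maxima and implicit definition. Second, near $0$ and near $\infty$, a tame function on $(0,\infty)$ is $C^1$ and either constant or strictly monotone. In particular, it has a constant sign near each end and a limit in $[-\infty,\infty]$.

\begin{theorem}\label{thm:cyc}
Suppose that Assumption~\ref{as:lin} holds and that all $a_i$ and $b_{ij}$ are tame. The certificate guarantees safety if and only if
\begin{equation}\label{eq:int}
\int_0^1\theta_{C,i}(s)\,\frac{ds}{s}=\infty
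\end{equation}
for every simple cycle $C$ and every node $i$ of $C$. It excludes escape if and only if the same holds with $\int_1^\infty$ in place of $\int_0^1$. If all $r_i\geq2$, the statement about safety holds without Assumption~\ref{as:lin}.
\end{theorem}
\seeapp{IV}

By Theorem~\ref{thm:net}, finite-horizon ISSf is equivalent to the two tests together, in both Theorem~\ref{thm:ring} and Theorem~\ref{thm:cyc}.

Assumption~\ref{as:lin} can be exchanged for a growth condition on the couplings. For $\lambda\geq1$, define the shifted static gain
\[
\Lambda_{ij}^\lambda=(\lambda\Id+a_{i,1})^{-1}\circ\cdots\circ(\lambda\Id+a_{i,r_i})^{-1}\circ b_{ij}.
\]
Choose any base node on each simple cycle $C$, and let $\Lambda^\lambda_C$ be the composition of these gains once around $C$ from that node. For $s>0$, put
\[
\lambda_C(s)=\min\{\lambda\geq1:\Lambda_C^\lambda(s)\leq s\}.
\]

\begin{theorem}\label{thm:shift}
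Suppose that all $a_{i,k}$ and $b_{ij}$ are tame. Suppose also that, for some $Q\geq1$, $b_{ij}(s)\leq s^{1/Q}$ for small $s>0$ and $b_{ij}(s)\leq s^Q$ for large $s$. The certificate guarantees safety if and only if
\begin{equation}\label{eq:int2}
\int_0^1\frac{ds}{s\,\lambda_C(s)}=\infty
\end{equation}
for every simple cycle $C$. It excludes escape if and only if the same holds with $\int_1^\infty$. It guarantees finite-horizon ISSf if and only if both conditions hold.
\end{theorem}
\seeapp{V}

\begin{corollary}\label{cor:sa}
Suppose that all $\alpha_{i,k}$ and $\phi_{ij}$ are semialgebraic. The certificate guarantees finite-horizon ISSf if and only if there is $\lambda\geq1$ such that $\Lambda_C^\lambda(s)<s$ for all $s>0$ and all simple cycles $C$.
\end{corollary}
\seeapp{V}

\begin{remark}[Comparison with Existing Results]
Apart from its margin factors, the condition of \cite{lyu2} on the negative half-line is the inequality of Corollary~\ref{cor:sa} with $\lambda=0$. It forces $\lambda_C\equiv1$, whereas \eqref{eq:int2} even allows $\lambda_C$ to be unbounded. The theorems of \cite{lyu2,wang} conclude more, namely bounds that are uniform in time. Such bounds cannot follow from our tests, because every linear certificate passes them, including those of unstable loops.
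\end{remark}

\begin{remark}[Main Ideas of the Proofs]
The argument has three steps.
\begin{itemize}
\item \textbf{Step 1:} Reduce the chains to \eqref{eq:red}, and trace a violation backward through the times at which the $y_i$ double. This gives a walk whose total horizon is at most a constant times the elapsed time. Level-crossing arguments of this kind are familiar for scalar Volterra equations \cite{bushell}.
\item \textbf{Step 2:} Show that a worst-case network realizes every walk with short horizons, in a comparable time.
\item \textbf{Step 3:} Show that on a cycle the critical curve is a fastest route, up to constants. For tame data, the curves of different cycles can be compared edge by edge. They are then merged by the maximum-over-paths construction of small-gain theory \cite{drw,kj}.
\end{itemize}
\end{remark}

\section{Illustrative Examples}\label{sec:ex}

\subsection{Decay Needed Against a Cubic Coupling}

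Let $r\geq2$ and $\kappa>0$, and consider
\[
q_i^{(r)}=\kappa q_{3-i}^3+\nu_i+u_i,\quad i=1,2,
\]
with controls $\nu_i$ and constraints $h_i=q_i\geq0$. Take $\alpha_{i,k}=\Id$ for $k<r$ and
\[
\alpha_{i,r}(s)=\frac{\mu s^3}{\ln^\beta(\e^{1+\beta}+|s|)},\quad\mu>0,\ \beta\geq0.
\]
Choose the decentralized feedback $\nu_i$ that makes $\eta_{i,r}=\kappa q_{3-i}^3+u_i$. The small-gain condition fails for every $\beta>0$. For $\beta=0$, it requires $\mu>\kappa$.

By symmetry the critical curve is the diagonal, and $\theta$ solves $s\theta^{-r}+a_i(s\theta^{1-r})=\kappa s^3$. As $s\to0$, we have $\theta\to\infty$, so the test at zero is passed. Substituting $\theta=A(\ln s)^{-\beta/(3r-3)}$ makes the left side $(\mu A^{3-3r}+o(1))s^3$ as $s\to\infty$. By monotonicity in $\theta$,
\[
\theta(s)\sim(\mu/\kappa)^{1/(3r-3)}(\ln s)^{-\beta/(3r-3)}.
\]
Theorem~\ref{thm:cyc} shows that finite-horizon ISSf is guaranteed exactly when
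\[
\beta\leq3(r-1),
\]
whatever $\mu$ and $\kappa$ are. For $u_i\leq0$, the closed loop is the worst-case network of Appendix~II in linear coordinates. Hence, for $\beta>3(r-1)$, it escapes from the origin under a constant input.

\subsection{The Total Relative Degree of a Loop}

Consider a loop with linear decay rates and tame couplings such that $b_{i,i-1}(s)=s|\ln s|^{\beta_i}$ near zero, where $\beta_i>0$. Multiplying the equations \eqref{eq:gain} around the loop shows that $\theta\to0$ and
\[
\theta^{-\sum_i r_i}\sim\prod_i|\ln p_{i-1}|^{\beta_i}\quad\text{as }p\to0.
\]
The individual equations then give $\ln p_i\sim\ln p_{i-1}$. By Theorem~\ref{thm:cyc}, safety is guaranteed exactly when $\sum_i\beta_i\leq\sum_ir_i$. Thus a high relative degree in one subsystem can compensate for a strong coupling in another.

\subsection{Cycles Do Not Suffice for General Data}

Let $\Nb_1=\{2,3\}$, $\Nb_2=\Nb_3=\{1\}$, $r_i=2$, $\alpha_{i,k}=\Id$ and $b_{21}=b_{31}=\Id$. Then $\Gamma_{ij}^\tau=\zeta(\tau)b_{ij}$, where $\zeta(\tau)=\tau^2/(1+\tau)$. Put $s_k=2^{4^k}$ for $k\geq0$. On $[s_k,s_{k+1}]$ with $k$ odd, let $b_{12}$ interpolate linearly the points $(s_k,s_k^2)$, $(s_k^3,s_k^3)$ and $(s_k^4,s_k^8)$. Elsewhere on $\R_{\geq0}$, let $b_{12}(s)=s^2$. Define $b_{13}$ in the same way with $k$ even.

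Each of the two loops excludes escape on its own. Indeed, its critical curve contains arbitrarily large points $(s_k^3,s_k^3)$, at which $\zeta(\theta)=1$ and so $\theta>1$. Suppose that such a point $p$ lies between $p^m$ and $p^{m+1}$, and let $i$ attain the minimum in \eqref{eq:ladder}. Then
\[
1<\theta(p)\leq\tau_{i,i-1}(2p_i^m,p_{i-1}^m)\leq2\theta_m.
\]
Hence the series in Theorem~\ref{thm:ring}(ii) diverges.

In the full network, however, $\max\{b_{12}(s),b_{13}(s)\}\geq s^2$. One trip around the better loop, with horizon $\tau$ on both edges, takes $s$ to at least $\zeta(\tau)^3s^2$. It therefore doubles $s$ with $\tau=O(s^{-1/6})$. These horizons are summable over $s=2^m$, so \eqref{eq:I} fails and a certified network escapes.

\section{Conclusions}\label{sec:con}

Under Assumption~\ref{as:lin}, gains indexed by a time horizon determine exactly whether local barrier chains guarantee safety, exclude escape, and guarantee finite-horizon ISSf. The conditions are explicit for every single loop and for every network with tame data. For tame data with H\"older and polynomially bounded couplings, an exact test holds without that assumption. Certificates that satisfy neither set of hypotheses remain open, apart from the safety statement for relative degrees at least two.

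\section*{Appendix I: Proof of Lemma \ref{lem:red}}

We use the following comparison principle. Let $a$ be nondecreasing, and let $p,q$ be absolutely continuous with $p(0)\leq q(0)$ and $\dot p+a(p)\leq\dot q+a(q)$ almost everywhere. Then $p\leq q$, because $p-q$ is nonincreasing wherever it is positive.

Let $V_j(t)=\max_{t'\leq t}\max\{0,-h_j(x_j(t'))\}$. Fix $i$, and put $m=r_i-1$ and $w=\max_{j\in\Nb_i}b_{ij}(V_j)$. The function $w$ is continuous, nonnegative and nondecreasing. Let $z$ solve
\[
\dot z=w-a_i(z),\quad z(0)=0.
\]
By comparison, $0\leq z\leq\int_0^tw$, so $z$ exists on $[0,T]$. Comparing $z$ with its time shifts shows that it is nondecreasing. Let $Y$ be the $m$-fold integral of $z$ from $0$, with $Y=z$ if $m=0$. Define $y_i=\eps+Y$.

By \eqref{eq:chain} and \eqref{eq:bf}, the functions $v_k=-\eta_{i,k}$ satisfy $\dot v_m+a_{i,r_i}(v_m)\leq w+c$ and $\dot v_{k-1}+a_{i,k}(v_{k-1})=v_k$ for $1\leq k\leq m$. Comparison gives $v_m\leq z+c(1+t)$. It also shows that $v_k\leq B$, with a function $B\geq0$, implies $v_{k-1}\leq c+\int_0^tB$. Therefore $-h_i\leq Y+c\e^t\leq y_i$. This holds for every $i$, and each $y_j$ is nondecreasing, so $V_j\leq y_j$.

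It remains to prove \eqref{eq:red}. If $\Nb_i$ is empty, $y_i$ is constant. Otherwise fix $t$, let $j\in\Nb_i$ maximize $b_{ij}(y_j(t))$, and put
\[
\tau=\tau_{ij}(y_i(t),y_j(t)),\qquad z^*=y_i(t)/\tau^m.
\]
By \eqref{eq:gain}, $w\leq z^*/\tau+a_i(z^*)$ on $[0,t]$. If $m=0$, this already says that $\dot y_i(t)\leq y_i(t)/\tau$.

Let $m\geq1$. On $[0,t]$, we have $\dot z\leq z^*/\tau$ wherever $z\geq z^*$. Hence $z$ increases by at most $z^*(1+m/4)$ on any subinterval of length at most $m\tau/4$. Now
\begin{align*}
Y(t)&=\int_0^t\frac{\sigma^m}{m!}\,\dot z(t-\sigma)\,d\sigma,\\
\dot Y(t)&=\int_0^t\frac{\sigma^{m-1}}{(m-1)!}\,\dot z(t-\sigma)\,d\sigma.
\end{align*}
Since $\dot z\geq0$, the range $\sigma\geq m\tau/4$ contributes at most $4Y(t)/\tau$ to $\dot Y(t)$. Since $m^{m-1}/(m-1)!\leq\e^{m-1}$, the remaining range contributes at most
\[
(\e/4)^{m-1}(1+m/4)\,\tau^{m-1}z^*\leq\tfrac54\,y_i(t)/\tau.
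\]
Thus $\dot y_i(t)\leq6y_i(t)/\tau$, which gives \eqref{eq:red}.\hfill$\Box$

\section*{Appendix II: Proof of Theorem \ref{thm:net}}
\setcounter{subsection}{0}

\subsection{Proof of \eqref{eq:est} and of Sufficiency}

Take $y$ from Lemma~\ref{lem:red} on $[0,T]$. Let $t_i(k)$ be the first time at which $y_i=2^k\eps$, for those $k\geq0$ for which such a time exists. For $k\geq1$, put $D_i(k)=t_i(k)-t_i(k-1)$.

By the mean value theorem and \eqref{eq:red}, there are $t'\in(t_i(k-1),t_i(k))$ and $j\in\Nb_i$ such that
\[
2^{k-1}\eps/D_i(k)\leq6\,G_{ij}(y_i(t'),y_j(t')).
\]
Choose $l\geq0$ with $2^l\eps\leq y_j(t')<2^{l+1}\eps$. Then $t_j(l)<t_i(k)$. Monotonicity of $G_{ij}$ gives $\tau_{ij}(2^{k+1}\eps,2^{l+1}\eps)\leq24D_i(k)$, that is,
\begin{equation}\label{eq:pred}
2^{k+1}\eps\leq\Gamma_{ij}^{24D_i(k)}(2^{l+1}\eps).
\end{equation}
Call $(j,l)$ the predecessor of $(i,k)$.

Given $i$, start from the pair $(i,k)$ with $2^k\eps\leq y_i(T)<2^{k+1}\eps$ and pass to predecessors. The associated times decrease strictly, so no pair repeats. There are finitely many pairs, so the process ends at a pair with second entry $0$. For each node, the numbers $D_i(k)$ sum to at most $T$. Composing the inequalities \eqref{eq:pred} therefore gives $y_i(T)\leq R(2\eps,24NT)$, which proves \eqref{eq:est}.

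If \eqref{eq:Z} holds and $c=0$, letting $\eps\to0$ gives safety. If \eqref{eq:I} holds, \eqref{eq:est} excludes escape. If both hold, $c\mapsto R(2c\e^T,24NT)$ is finite, nondecreasing and tends to zero at zero. Any class $K_\infty$ majorant of it serves as $\chi_T$.

\subsection{Worst-Case Networks}

This subsection does not use Assumption~\ref{as:lin}. Consider the network with states $v_{i,k}$, $0\leq k<r_i$, and scalar inputs, given by
\begin{align*}
\dot v_{i,k-1}&=-a_{i,k}(v_{i,k-1})+v_{i,k},\quad1\leq k<r_i,\\
\dot v_{i,r_i-1}&=-a_{i,r_i}(v_{i,r_i-1})+\max_{j\in\Nb_i}b_{ij}(v_{j,0})\\
&\quad+\gamma_i(|u_i|)-\Delta_i(v,u_i).
\end{align*}
For continuous $\Delta_i\geq0$, it is certified with $\eta_{i,k}=-v_{i,k}$. Let $\Sigma_0$ be the network with $\Delta_i=0$. For $d>0$, let $\Sigma_d$ be a locally Lipschitz one with $0\leq\Delta_i\leq d$. It exists because a continuous function on a Euclidean space can be uniformly approximated by smooth functions.

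Let $v^d$ be the maximal solution of $\Sigma_d$ from the origin under constant inputs with $\gamma_i(|u_i|)=2d$. Let $H(d,T)$ be the supremum of $v^d_{i,0}(t)$ over all $i$ and all $t\leq T$ in the interval of existence. If $H(d,T)=\infty$, the certificate does not exclude escape.

\begin{lemma}\label{lem:worst}
(a) $v^d\geq0$, and $v^d$ exists on $[0,T]$ if $H(d,T)<\infty$.

(b) Suppose that there are $\delta,T>0$ with $H(d,T)>\delta$ for arbitrarily small $d$. Then $\Sigma_0$ with $u=0$ has a nonnegative solution from the origin along which some $h_i$ becomes negative.
\end{lemma}

\begin{proof}
(a) Suppose that $v^d\geq0$ up to time $t_0$. Then $\max_jb_{ij}(v^d_{j,0})+d>0$ slightly beyond $t_0$. Comparison with zero, applied down each chain, gives $v^d\geq0$ there too. Hence $v^d\geq0$ throughout. While all $v^d_{j,0}\leq\delta$, we have
\begin{equation}\label{eq:apr}
\dot v^d_{i,r_i-1}\leq\max_jb_{ij}(\delta)+2d,\qquad\dot v^d_{i,k-1}\leq v^d_{i,k}.
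\end{equation}
This bounds the whole state on bounded intervals and proves the claim about existence.

(b) Stop $v^d$ at the first time $t_d\leq T$ at which $\max_iv^d_{i,0}=\delta$. By \eqref{eq:apr}, the stopped solutions with $d\leq1$ are uniformly bounded, and hence uniformly Lipschitz. Their equations differ from those of $\Sigma_0$ with $u=0$ by at most $2d$. By the Arzel\`a--Ascoli theorem, the stopped solutions and the times $t_d$ converge along a sequence $d\to0$. The limit solves $\Sigma_0$ up to the limiting time, at which $\max_iv_{i,0}=\delta$.
\end{proof}

We also need an elementary fact. Let $a$ be nondecreasing, and let $z>0$ and $w>a(z)$ be constants. If $p(t_0)\geq0$ and $\dot p\geq w-a(p)$ for $t\geq t_0$, then
\begin{equation}\label{eq:reach}
p(t)\geq z\quad\text{for all }t\geq t_0+\frac{z}{w-a(z)}.
\end{equation}
Indeed, $\dot p\geq w-a(z)$ whenever $p\leq z$.

\subsection{Proof of Necessity}

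Let Assumption~\ref{as:lin} hold, and put $\tau_0=1/(2L)$ and $\bar r=\max_ir_i$. Let $\tau\leq\tau_0$. Suppose that, from time $t_0$ on,
\[
\max_jb_{ij}(v^d_{j,0})+d\geq s/\tau^{r_i}+a_i(s/\tau^{r_i-1}).
\]
We claim that $v^d_{i,0}\geq s$ from time $t_0+2\bar r\tau$ on. If $r_i\geq2$, then \eqref{eq:reach} gives $v^d_{i,r_i-1}\geq s/\tau^{r_i-1}$ after a delay $\tau$. Every other stage, and the only stage if $r_i=1$, has a rate $a$ with $a(z)\leq Lz\leq z/(2\tau)$. By \eqref{eq:reach}, it turns an input of at least $z/\tau$ into a state of at least $z$ after a delay $2\tau$. This proves the claim.

Define $R_0$ as in \eqref{eq:R}, but with all horizons at most $\tau_0$, and let
\[
d(s)=\max_i\big\{s/\tau_0^{r_i}+a_i(s/\tau_0^{r_i-1})\big\}.
\]
Apply the claim first to the input alone, with horizon $\tau_0$, and then to each edge of a walk. With Lemma~\ref{lem:worst}(a), this yields
\begin{equation}\label{eq:low}
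H\big(d(s),2\bar r(T+\tau_0)\big)\geq R_0(s,T).
\end{equation}

A walk of total horizon at most $T$ has at most $M=\lfloor T/\tau_0\rfloor$ horizons larger than $\tau_0$. With $\Phi=R_0(\cdot,T)$ and $\bar\Gamma=\max\{\Id,\max_{i,j}\Gamma^T_{ij}\}$, it follows that
\[
R(\cdot,T)\leq(\Phi\circ\bar\Gamma)^M\circ\Phi,
\]
where the power denotes iteration. So if \eqref{eq:Z} or \eqref{eq:I} fails for $R$, it fails for $R_0$.

If \eqref{eq:I} fails, then \eqref{eq:low} gives an infinite value of $H$, and escape occurs. If \eqref{eq:Z} fails, there are $\delta,T>0$ with $R_0(s,T)>\delta$ for all $s>0$. Since $d(s)\to0$ as $s\to0$, Lemma~\ref{lem:worst}(b) shows that safety is not guaranteed. This proves (i), (ii) and the first equivalence in (iii).

Now let all $r_i\geq2$, drop Assumption~\ref{as:lin}, and suppose that \eqref{eq:Z} fails. Replace $a_{i,k}(s)$ by $a_{i,k}(\min\{s,1\})$ for $k<r_i$. These rates are locally Lipschitz, so the new certificate satisfies Assumption~\ref{as:lin}. It has the same gains. Its network $\Sigma_0$ therefore has a nonnegative solution that leaves the origin. Until its largest component first exceeds $1$, this solution also solves the original $\Sigma_0$. Hence $\setS$ is not forward invariant.

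\subsection{Proof of the Characterization \eqref{eq:rho}}

If \eqref{eq:rho} holds, every value $s'$ of a composition in \eqref{eq:R} satisfies $\min_i\rho_i(s')\leq\e^T\max_j\rho_j(s)$. This gives \eqref{eq:Z} and \eqref{eq:I}.

Conversely, assume \eqref{eq:Z} and \eqref{eq:I}. On pairs $(i,s)$ consisting of a node and a level $s>0$, allow two kinds of moves. An edge move from $(j,s)$ to $(i,\Gamma^\tau_{ij}(s))$ costs $\tau$. A vertical move from $(i,s)$ to $(i,s')$ costs $\max\{0,\ln(s'/s)\}$. In a sequence of total cost at most $T$, each run of vertical moves multiplies the level by at most $\e^T$. By \eqref{eq:scale}, this factor can be absorbed into the preceding edge move, or into the initial level. Hence a sequence that starts at level $s$ ends at a level of at most $R(\e^Ts,\e^TT)$.

Let $P^+(i,s)$ be the infimal cost of reaching $(i,s)$ from level $1$, and let $P^-(i,s)$ be the infimal cost of reaching level $1$ from $(i,s)$. The node at level $1$ is free, and both quantities are finite. By the triangle inequality, a move increases $P=(P^+-P^-)/2$ by at most its cost. The vertical moves thus show that $P(i,\cdot)$ is nondecreasing and continuous.

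For $s\geq1$, we have $P^-=0$, and $P^+\to\infty$ as $s\to\infty$ by \eqref{eq:I}. For $s\leq1$, we have $P^+=0$, and $P^-\to\infty$ as $s\to0$ by \eqref{eq:Z}. So $\rho_i(s)=\exp P(i,s)$, with $\rho_i(0)=0$, has the required properties. The edge moves give \eqref{eq:rho}.\hfill$\Box$

\section*{Appendix III: Proofs of Lemma \ref{lem:curve} and Theorem \ref{thm:ring}}
\setcounter{subsection}{0}

\subsection{Proof of Lemma \ref{lem:curve}}

The left side of \eqref{eq:crit} is continuous and strictly increasing in $\theta$. By \eqref{eq:scale}, it tends to $0$ as $\theta\to0$ and to $\infty$ as $\theta\to\infty$. So \eqref{eq:crit} has one solution. The relations $p_k=\Gamma^\theta_{k,k-1}(p_{k-1})$ then determine the point.

Let $p$ and $q$ lie on the curve, with $\theta(p)\leq\theta(q)$. If $p_k\leq q_k$ for some $k$, these relations carry the inequality around the cycle, so $p\leq q$. Otherwise $p>q$. The curve is therefore totally ordered. The map from one coordinate to another is an increasing bijection of $(0,\infty)$, and hence extends to a class $K_\infty$ function.\hfill$\Box$

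\subsection{Proof of Theorem \ref{thm:ring}}

Take $y$ from Lemma~\ref{lem:red} with $\eps=\min_ip^l_i$. While $y\leq p^k$, monotonicity of $G_{i,i-1}$ gives $\dot y_i\leq6p_i^k/\theta_k$. Since $p^{k-1}\leq p^k/2$, the bound $y(t_0)\leq p^{k-1}$ implies $y\leq p^k$ up to time $t_0+\theta_k/12$. Induction on $k$ proves the estimate under \eqref{eq:time}.

Suppose that $\sum_{m\leq0}\theta_m=\infty$ and $c=0$. For all $T$ and $m$, condition \eqref{eq:time} holds with a sufficiently negative $l$. Letting $m\to-\infty$ gives safety. Suppose instead that $\sum_{m\geq0}\theta_m=\infty$. For all $c$ and $T$, condition \eqref{eq:time} holds with suitable $l$ and $m$, which excludes escape.

For necessity, let $k$ attain the minimum in \eqref{eq:ladder}, and go once around the cycle from node $n$. Use the horizon $\theta_m$ on the edges into $1,\dots,k-1$, the horizon $2\theta_m$ on the edge into $k$, and $\theta_{m+1}$ on the remaining edges. Starting from $p_n^m$, the value at node $k$ is at least $2p_k^m=p_k^{m+1}$ by \eqref{eq:scale}. The final value is therefore at least $p_n^{m+1}$. The total horizon is at most $2n(\theta_m+\theta_{m+1})$. Concatenating these trips gives
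\[
R\big(p_n^l,\,4n(\theta_l+\cdots+\theta_m)\big)\geq p_n^m,\quad l<m.
\]
If $\sum_{m\leq0}\theta_m<\infty$, take $m=0$ and $l\to-\infty$ to see that \eqref{eq:Z} fails. If $\sum_{m\geq0}\theta_m<\infty$, take $l=0$ and $m\to\infty$ to see that \eqref{eq:I} fails. Theorem~\ref{thm:net} completes the proof. Assumption~\ref{as:lin} enters only through that theorem.\hfill$\Box$

\section*{Appendix IV: Proof of Theorem \ref{thm:cyc}}
\setcounter{subsection}{0}

\subsection{Merging the Cycles}

Fix an end $*\in\{0,\infty\}$, and write $\int_*$ for an integral over a small neighborhood of $*$ in $(0,\infty)$. Let $\mathcal G$ be the set of germs at $*$ of positive tame functions that tend to $*$. Each such germ is $C^1$ with positive derivative. The set $\mathcal G$ is a group under composition. It is totally ordered by comparison near $*$, and composition on either side preserves the order.

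Consider a finite directed graph. Suppose that each edge $j\to i$ carries a continuous tame function $g_{ij}:(0,\infty)^2\to\R_{\geq0}$ that is nondecreasing in its second argument. Call $\psi\in\mathcal G$ \emph{slow} for this edge if
\[
\int_*\frac{ds}{s+g_{ij}(s,\psi(s))}=\infty.
\]

\begin{lemma}\label{lem:glue}
Suppose that every edge has a slow germ. Suppose also that, for each simple cycle, slow germs can be chosen on its edges so that the composition of their inverses around the cycle is at most $\Id$. Then, for every $T>0$ and every neighborhood $U$ of $*$, there are $C^1$ functions $w_i:[0,T]\to U$ with
\begin{equation}\label{eq:super}
\dot w_i\geq w_i+\max_{j\to i}g_{ij}(w_i,w_j).
\end{equation}
\end{lemma}

\begin{proof}
By conjugation, the hypothesis on a cycle does not depend on its base node. The hypotheses supply each edge with finitely many slow germs. Let $\psi_{ij}$ be the largest of them. It is slow because it is one of them. With this single choice, the composition of the $\psi_{ij}^{-1}$ around every simple cycle is at most $\Id$.

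Let $\sigma_i\in\mathcal G$ be the largest composition of these inverses along a simple path that ends at $i$, where the empty path contributes $\Id$. Deleting a simple cycle from a walk does not decrease its composition. Hence $\psi_{ij}^{-1}\circ\sigma_j\leq\sigma_i$, that is, $\sigma_j\leq\psi_{ij}\circ\sigma_i$.

Let $\omega$ be the maximum of the finitely many tame germs
\[
\frac{\sigma_i}{\sigma_i'},\qquad\frac{\sigma_i+g_{ij}(\sigma_i,\psi_{ij}\circ\sigma_i)}{\sigma_i'}.
\]
The substitution $s=\sigma_i(\xi)$ shows that the reciprocal of each has a divergent integral at $*$. Near $*$, $\omega$ coincides with one of them, so $\int_*d\xi/\omega(\xi)=\infty$. Thus $\dot\xi=\omega(\xi)$ has a solution on $[0,T]$ that stays in any prescribed neighborhood of $*$. The functions $w_i=\sigma_i(\xi)$ satisfy \eqref{eq:super}.
\end{proof}

\subsection{Proof of Sufficiency}

Take $g_{ij}=6G_{ij}$. The germ $\psi=(\Gamma^1_{ij})^{-1}$ is slow, because $g_{ij}(s,\psi(s))=6s$. On a simple cycle $C$, let $\psi_{i,i-1}$ map $p_i$ to $p_{i-1}$ along the critical curve. The inverses compose to $\Id$, and
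\[
g_{i,i-1}(s,\psi_{i,i-1}(s))=6s/\theta_{C,i}(s).
\]
Near $*$, tameness gives either $\theta_{C,i}\geq1$ or $\theta_{C,i}\leq1$. In the first case the germ is clearly slow. In the second it is slow by the assumed divergence.

Lemma~\ref{lem:glue} therefore applies. Take $y$ from Lemma~\ref{lem:red} with $\eps<\min_iw_i(0)$. Then $y<w$ on $[0,T]$, since \eqref{eq:red} and \eqref{eq:super} would give $\dot y_i<\dot w_i$ at a first contact. For $*=0$ and $c=0$, we may take $U$ and $\eps$ arbitrarily small, which gives safety. For $*=\infty$, we may take $w(0)$ arbitrarily large, which excludes escape.

\subsection{Proof of Necessity}

Let $C$ have $n$ nodes. For $m\in\mathbb Z$, choose $s_m\in[2^m,2^{m+1}]$ such that
\[
\theta_{C,i}(s_m)\ln2\leq\int_{2^m}^{2^{m+1}}\theta_{C,i}(s)\,\frac{ds}{s}.
\]
Go once around $C$ from node $i$. Use the horizon $\theta_{C,i}(s_m)$ on every edge but the last, and four times this horizon on the last. By \eqref{eq:crit} and \eqref{eq:scale}, this takes $s_m$ to at least $4s_m\geq s_{m+1}$. The total horizon is $(n+3)\theta_{C,i}(s_m)$. Concatenating these trips shows that \eqref{eq:Z} fails if the integral converges at $0$, and that \eqref{eq:I} fails if it converges at $\infty$. Now apply Theorem~\ref{thm:net}, which is again the only place where Assumption~\ref{as:lin} enters.\hfill$\Box$

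\section*{Appendix V: Proofs of Theorem \ref{thm:shift} and Corollary \ref{cor:sa}}
\setcounter{subsection}{0}

\subsection{The Expanded Graph}

Form the graph with nodes $(i,k)$, $0\leq k<r_i$, and give node $(i,k)$ the rate $a_{i,k+1}$. Its edges are $(i,k)\to(i,k-1)$, with coupling $\Id$, and $(j,0)\to(i,r_i-1)$ for $j\in\Nb_i$, with coupling $b_{ij}$. Its simple cycles correspond to those of the original graph.

To an edge with coupling $b$ that enters a node with rate $a$, assign
\[
g(s,p)=\max\{0,b(p)-a(s)\}.
\]
The germ $b^{-1}\circ(\Id+a)$ is slow at either end.

Fix an end $*$ and a cycle $C$. Number its expanded nodes $\nu=1,\dots,n$ in the order of travel, with $n\equiv0$ the node $(i,0)$ of the base node $i$. Let $a_\nu$ and $b_\nu$ be the rate and the incoming coupling of node $\nu$. By tameness, there are two cases.

\emph{Case 1: $\lambda_C=1$ near $*$.} The integral diverges. The inverses of the slow germs $b_\nu^{-1}\circ(\Id+a_\nu)$ compose to $\Lambda_C^1\leq\Id$.

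\emph{Case 2: $\lambda_C>1$ near $*$.} Put $p_0(s)=s$ and
\[
p_\nu(s)=(\lambda_C(s)\Id+a_\nu)^{-1}\big(b_\nu(p_{\nu-1}(s))\big).
\]
Minimality of $\lambda_C(s)$ gives $p_n(s)=s$, and
\begin{equation}\label{eq:eig}
b_\nu(p_{\nu-1})-a_\nu(p_\nu)=\lambda_Cp_\nu.
\end{equation}
In particular, $p_\nu\leq b_\nu(p_{\nu-1})$ for all $\nu$. Since $p_0=p_n=s$, every $p_\nu$ tends to $*$. The growth condition then gives $Q^{-n}\leq\ln p_\nu/\ln s\leq Q^n$ near $*$. The tame function $sp_\nu'/p_\nu$ has a limit, and l'H\^opital's rule shows that
\begin{equation}\label{eq:elast}
0<\lim_{s\to*}\frac{s\,p_\nu'(s)}{p_\nu(s)}<\infty.
\end{equation}
The inverses of the germs $p_{\nu-1}\circ p_\nu^{-1}$ compose to $\Id$. By \eqref{eq:eig} and \eqref{eq:elast}, these germs are slow if $\int_*ds/(s\lambda_C)=\infty$.

\subsection{Proof of Theorem \ref{thm:shift}}

Suppose that all the integrals diverge at $*$. Lemma~\ref{lem:glue} gives increasing functions $w_{i,k}$ on $[0,T]$. We claim that $c<\min_{i,k}w_{i,k}(0)$ implies $-\eta_{i,k}<w_{i,k}$ on $[0,T]$ for all $i$ and $k<r_i$. Indeed, \eqref{eq:chain} and \eqref{eq:bf} bound $-\dot\eta_{i,k}$ almost everywhere by a continuous function. At a first contact, this function is at most $c+\max g$, with $g$ evaluated at $w$. By \eqref{eq:super}, that is less than $\dot w_{i,k}$. So $w_{i,k}+\eta_{i,k}$ would be increasing just before the contact, which is impossible.

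For $*=0$, the claim shows that the violation on $[0,T]$ tends to zero with $c$, uniformly over certified networks. For $*=\infty$, it gives a uniform bound for each $c$. These two facts prove all three sufficiency statements.

Conversely, suppose that the integral for $C$ converges at $*$. Then Case~2 holds. By \eqref{eq:elast}, $sp_\nu'/p_\nu\leq M$ on some neighborhood $U$ of $*$, for a constant $M$. Let $\dot s=s\lambda_C(s)/(2M)$ in $U$, and put $q_\nu(t)=p_\nu(s(t))$. By \eqref{eq:eig},
\[
\dot q_\nu<b_\nu(q_{\nu-1})-a_\nu(q_\nu).
\]
The worst-case solution satisfies $\dot v_\nu^d\geq b_\nu(v^d_{\nu-1})-a_\nu(v_\nu^d)$. Hence, if $v^d_\nu(1)>q_\nu(0)$ for all $\nu$, a first-contact argument gives $v^d_\nu(1+t)>q_\nu(t)$ while both sides are defined.

If $v^d$ does not exist on $[0,1]$, then $H(d,1)=\infty$. Otherwise, apply \eqref{eq:reach} down each chain with $z=(\bar r\,\Id+a)^{-1}(w)$, so that each stage has delay $1/\bar r$. This bounds every component of $v^d(1)$ from below by a class $K_\infty$ function of $d$.

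For $*=\infty$, fix $s(0)\in U$ and take $d$ large. Since $s(t)$ tends to infinity in finite time, $H(d,T)=\infty$ for some $T$. For $*=0$, fix $\delta>0$ with $(0,\delta]\subset U$. For each $d>0$, we can take $s(0)$ small enough for the comparison, and $s(t)$ reaches $\delta$ within the time $T_0=2M\int_0^\delta ds/(s\lambda_C)$. So $H(d,1+T_0)>\delta$ for all $d>0$, and Lemma~\ref{lem:worst}(b) shows that safety is not guaranteed. In either case, finite-horizon ISSf fails as well.\hfill$\Box$

\subsection{Proof of Corollary \ref{cor:sa}}

A positive semialgebraic function is asymptotic to a constant times a power of $s$ at each end. Hence the couplings satisfy the growth condition of Theorem~\ref{thm:shift}. The function $\lambda_C\geq1$ is also semialgebraic, so its integral diverges at an end if and only if it is bounded near that end. Finally, $\Lambda^\lambda_C(s)$ is continuous in $s$ and decreases strictly to zero as $\lambda\to\infty$. So $\lambda_C$ is locally bounded on $(0,\infty)$. Both tests therefore hold if and only if every $\lambda_C$ is bounded, which is equivalent to the stated condition.\hfill$\Box$

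\begin{thebibliography}{99}

\bibitem{prajna} S. Prajna, A. Jadbabaie, and G. J. Pappas, ``A framework for worst-case and stochastic safety verification using barrier certificates,'' \emph{IEEE Trans. Autom. Control}, vol. 52, 2007.

\bibitem{ames} A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.

\bibitem{nguyen} Q. Nguyen and K. Sreenath, ``Exponential control barrier functions for enforcing high relative-degree safety-critical constraints,'' in \emph{Proc. Amer. Control Conf.}, 2016.

\bibitem{xiao} W. Xiao and C. Belta, ``High-order control barrier functions,'' \emph{IEEE Trans. Autom. Control}, vol. 67, 2022.

\bibitem{tan} X. Tan, W. Shaw Cortez, and D. V. Dimarogonas, ``High-order barrier functions: Robustness, safety, and performance-critical control,'' \emph{IEEE Trans. Autom. Control}, vol. 67, 2022.

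\bibitem{kolathaya} S. Kolathaya and A. D. Ames, ``Input-to-state safety with control barrier functions,'' \emph{IEEE Control Syst. Lett.}, vol. 3, 2019.

\bibitem{jiang} Z.-P. Jiang, A. R. Teel, and L. Praly, ``Small-gain theorem for ISS systems and applications,'' \emph{Math. Control Signals Syst.}, vol. 7, 1994.

\bibitem{drw} S. N. Dashkovskiy, B. S. R\"uffer, and F. R. Wirth, ``Small gain theorems for large scale systems and construction of ISS Lyapunov functions,'' \emph{SIAM J. Control Optim.}, vol. 48, 2010.

\bibitem{lyu1} Z. Lyu, X. Xu, and Y. Hong, ``Small-gain theorem for safety verification of interconnected systems,'' \emph{Automatica}, vol. 139, 2022.

\bibitem{jagtap} P. Jagtap, A. Swikir, and M. Zamani, ``Compositional construction of control barrier functions for interconnected control systems,'' in \emph{Proc. Hybrid Systems: Computation and Control}, 2020.

\bibitem{lyu2} Z. Lyu, X. Xu, and Y. Hong, ``Small-gain theorem for safety verification under high-relative-degree constraints,'' arXiv:2204.04376, 2022.

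\bibitem{wang} J. Wang, T. Liu, and Z.-P. Jiang, ``Input-to-state safety and small-gain theorems for large-scale nonlinear systems,'' arXiv:2611.13718, 2026.

\bibitem{osgood} W. F. Osgood, ``Beweis der Existenz einer L\"osung der Differentialgleichung $dy/dx=f(x,y)$ ohne Hinzunahme der Cauchy-Lipschitz'schen Bedingung,'' \emph{Monatsh. Math. Phys.}, vol. 9, 1898.

\bibitem{konda} R. Konda, A. D. Ames, and S. Coogan, ``Characterizing safety: Minimal control barrier functions from scalar comparison systems,'' \emph{IEEE Control Syst. Lett.}, vol. 5, 2021.

\bibitem{gripenberg} G. Gripenberg, ``Unique solutions of some Volterra integral equations,'' \emph{Math. Scand.}, vol. 48, 1981.

\bibitem{bushell} P. J. Bushell and W. Okrasi\'nski, ``Nonlinear Volterra integral equations with convolution kernel,'' \emph{J. London Math. Soc.}, vol. 41, 1990.

\bibitem{mo} W. Mydlarczyk and W. Okrasi\'nski, ``On a generalization of the Osgood condition,'' \emph{J. Inequal. Appl.}, vol. 5, pp. 497--504, 2000.

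\bibitem{myd} W. Mydlarczyk, ``A system of Volterra integral equations with blowing up solutions,'' \emph{Colloq. Math.}, vol. 146, pp. 99--110, 2017.

\bibitem{konkov} A. A. Kon'kov and A. E. Shishkov, ``On blow-up conditions for systems of higher order differential inequalities,'' arXiv:2507.10495, 2025.

\bibitem{saoud} A. Saoud, A. Girard, and L. Fribourg, ``Assume-guarantee contracts for continuous-time systems,'' \emph{Automatica}, vol. 134, 2021.

\bibitem{vdd} L. van den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge Univ. Press, 1998.

\bibitem{wilkie} A. J. Wilkie, ``Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function,'' \emph{J. Amer. Math. Soc.}, vol. 9, 1996.

\bibitem{kj} I. Karafyllis and Z.-P. Jiang, ``A vector small-gain theorem for general non-linear control systems,'' \emph{IMA J. Math. Control Inform.}, vol. 28, 2011.

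\end{thebibliography}

\end{document}
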